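# The Cost of Robustness in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robustness of a classification made with a sum-product network is the amount of $\epsilon$-contamination that the weights can take before the predicted class changes. This number is used as an indicator of reliability, yet two networks for the same distribution can give it very different values. We ask how robust a network can be made by rewriting it, and at what cost in size. For two classes and $n$ binary features, we determine the worst-case answer up to constant factors. Let $\Delta$ be the difference between the posterior class probabilities. With no bound on size, the best robustness lies between $\Delta/(1+\Delta)$ and twice that value. Every network of size $s$ can be rewritten in polynomial size, with the same distribution, to have robustness $\Omega(\Delta/(n+\log s))$ on almost all instances. The loss of a factor $n$ is unavoidable. There are networks of linear size, with $\Delta$ close to one everywhere, such that any approximating network with fewer than $2^{\Omega(n)}$ nodes and arcs has robustness $O(1/n)$ on almost all instances. A barrier of $O(\log n/n)$ remains, in the worst case, if we preserve only the predicted labels and keep the features spread out. The lower bounds are unconditional and place no restriction on the graph.

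*Keywords:* Sum-product networks, credal classification, sensitivity analysis, circuit lower bounds, fault tolerance.

## 1. Introduction

Sum-product networks (SPNs) represent probability distributions by arithmetic circuits in which any marginal can be read off in a single pass [18]. Their weights are usually estimated from data, so it matters whether a conclusion survives small changes to them. Mauá, Conaty, Cozman, Poppenhaeger and de Campos [15] introduced credal SPNs for this purpose. Following De Bock et al. [7], they contaminate the weights of all sum nodes by a common amount $\epsilon$, and call the amount at which a classification can change its *robustness*. In their experiments this value generally separated reliable from unreliable classifications better than the difference between the two largest class probabilities.

Later work has used robustness to defer decisions to other models [5], designed architectures in which it is cheaper to compute [6], and extended credal inference beyond trees [17]. It has also treated other classifiers and other neighborhoods of the weights [9, 10], and used credal SPNs to bound inferences in credal networks [21]. In this line of work, one is given a model and evaluates its robustness. A different line modifies a trained circuit so that it retains high likelihood under distribution shift [4], which changes the distribution and protects a different quantity.

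Since contamination acts on weights, robustness belongs to a network and is not determined by its distribution. This raises a question that, to our knowledge, has not been studied: *can an SPN be replaced by an equivalent one, of comparable size, whose confident classifications are robust?* For Boolean circuits with randomly failing gates, von Neumann's answer to the analogous question is yes [20]. For sequential sources under adversarial bias, Santha and Vazirani showed that some sensitivity is unavoidable [19]. Their obstruction, however, does not grow with the dimension and says nothing about size.

In this work we show that the answer for SPNs is no, and we measure by how much. Polynomial size always buys robustness of order $1/n$ for typical confident classifications, and size $O(2^n)$ buys constant robustness. In the worst case, everything between polynomial size and a certain exponential size buys nothing further. The hard distributions are ordinary mixtures of a constant number of networks, each of which is perfectly robust on its own.

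Known lower bounds for SPNs and related circuits show that a function or distribution cannot be represented, or approximated, by a small circuit with a given structural property [1, 8, 12, 14]. Here the distribution has an SPN of linear size and every structure is allowed, so it is robustness alone that is expensive. We borrow from that literature the decomposition of a circuit into products and the use of discrepancy. The new step is to construct, in an arbitrary small network, a perturbation that amplifies one component of the mixture and barely affects the others, however the network shares nodes among them.

Section 2 fixes the definitions. Section 3 settles the question when size is unrestricted, and Section 4 gives the polynomial-size construction. The matching lower bound is in Section 5, and Section 6 extends it to networks that preserve only the predicted labels. Section 7 lists open questions. The main technical lemma is proved in the Appendix.

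## 2. Sum-Product Networks and Robustness

We consider features $X=(X_1,\dots,X_n)\in\{0,1\}^n$, with $n\ge2$, and a class $C\in\{-1,+1\}$. An *instance* $x$ assigns all features, and *evidence* $e$ assigns some of them. We write $[n]=\{1,\dots,n\}$, and $\mathbb E[Z;\mathcal A]$ for the expectation of $Z$ times the indicator of the event $\mathcal A$. The symbol $\log$ denotes the binary logarithm.

An SPN $S$ is a rooted acyclic graph whose leaves are indicators of values of variables and whose internal nodes are sums and products. The *scope* of a node is the set of variables below it. As in [15], the children of a sum node have equal scopes, those of a product node have disjoint scopes, and the weights $w_{vu}$ leaving a sum node $v$ form a probability vector. The *size* of $S$ is its number of nodes and arcs. We write $S^v$ for the subnetwork rooted at $v$, and $S(e)$, $S(c,e)$ for the probabilities computed by $S$. We assume that product nodes have two children. This costs a constant factor in size and affects no sum node.

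The $\epsilon$-*contamination* of the weights $\mathbf w$ is the set $\mathcal C_\epsilon$ of all normalized weights $\mathbf w'$ with $w'_{vu}\ge(1-\epsilon)w_{vu}$ on every arc leaving a sum node. Class $c$ *dominates at level* $\epsilon$, given $e$, if

$$S_{\mathbf w'}(c,e)>S_{\mathbf w'}(-c,e)\qquad\text{for all }\mathbf w'\in\mathcal C_\epsilon .$$

The *robustness* $\rho_S(e)$ is the supremum of the levels $\epsilon\in[0,1]$ at which some class dominates, and is zero if there is none. (The condition is worded in [15] as the predicted class not being dominated. We use the meaning explained there and adopted in [7, 10], namely that the prediction cannot change.) For $S(e)>0$, the *probability difference* is

$$\Delta_S(e)=\frac{|S(+1,e)-S(-1,e)|}{S(e)} .$$

It is convenient to view an SPN as a sampler. Start at the root, follow both arcs of a product node, and follow one arc of a sum node, chosen according to the weights. The visited nodes form a random *induced tree* $T$ [22], whose leaves spell out a sample $(X,C)$. No node is visited twice. We use three standard facts, which follow by induction on the network.

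**(T1)** Given that $v\in T$, the subtree at $v$ is a random induced tree of $S^v$, independent of the rest of $T$.

**(T2)** Fix an assignment of positive probability to some of the variables. Let $L_v$ be the value of node $v$ at this assignment, and let $r_{vu}=L_u/L_v$ when $L_v>0$, so that $\sum_u w_{vu}r_{vu}=1$ at sum nodes. Conditioned on the assignment, $T$ is generated by the same procedure with weights $w_{vu}r_{vu}$.

**(T3)** If $T$ agrees with the assignment and its subtree at $v$ is cut off at a frontier $F$ of nodes, then the product of the ratios $r$ over the sum arcs between $v$ and $F$ equals $\prod_{u\in F}L_u/L_v$. Over the whole tree, the product is the reciprocal of the probability of the assignment.

## 3. Networks of Unbounded Size

It is easy to destroy robustness without changing the distribution. Let $S^+$ and $S^-$ represent $S$ conditioned on each class. Put a new sum node above $S$, $S^+$ and $S^-$, with weights $(1,0,0)$, and repeat this $N$ times. Contamination can now send all but $(1-\epsilon)^N$ of the mass to either class. As $N$ grows, robustness tends to zero on every instance at which both classes are possible.

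In the other direction there is a ceiling, and it depends only on the probability difference. The argument is a variant, for networks with products and evidence, of the induction behind the Santha–Vazirani bound [19].

**Theorem 1.** *Every SPN $S$ and evidence $e$ with $S(e)>0$ satisfy*

$$\rho_S(e)\le\frac{2\Delta_S(e)}{1+\Delta_S(e)} .$$

*Conversely, every distribution has an SPN $S$ of size $O(2^n)$ with $\rho_S(x)\ge\Delta_S(x)/(1+\Delta_S(x))$ for all instances of positive probability.*

*Proof.* Let $a=S(+1,e)$ and $b=S(-1,e)$, with $a\le b$ by symmetry. The claimed bound is $\epsilon=1-a/b$, and we may assume $a>0$. For a node $v$ with $C$ in its scope, put

$$Y_v=S^v(+1,e)-(1-\epsilon)S^v(-1,e).$$

Let $\phi(y)=\min\{y,\,y/(1-\epsilon)\}$. We choose $\mathbf w'\in\mathcal C_\epsilon$ from the leaves upward, changing only nodes with $C$ in their scope, so that each such node satisfies

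$$D_v:=S^v_{\mathbf w'}(+1,e)-S^v_{\mathbf w'}(-1,e)\ge\phi(Y_v).$$

Equality holds at the class indicators. A product node multiplies $D$ and $Y$ by the same nonnegative number. At a sum node all of whose children have $Y_u\le0$, we keep the weights and use the linearity of $\phi$ on the negative axis. At any other sum node we give the free mass $\epsilon$ to a child with the largest $Y_u$. Writing $Y_u^+$ and $Y_u^-$ for the positive and negative parts,

$$D_v\ge(1-\epsilon)\sum_uw_{vu}Y_u^+-\sum_uw_{vu}Y_u^-+\epsilon\max_uY_u\ge Y_v\ge\phi(Y_v).$$

At the root $Y=0$, so $D\ge0$. Hence neither class dominates at level $\epsilon$ or above.

For the converse, use the complete decision tree that samples $X_1,\dots,X_n$ in turn and then samples $C$ at a sum node over the two class indicators. For $\epsilon<1$, contamination above that last node multiplies $S(+1,x)$ and $S(-1,x)$ by the same positive number. The more probable class therefore dominates whenever $(1-\epsilon)\Delta_S(x)>\epsilon$. □

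Once we optimize over representations, then, robustness and probability difference agree up to a constant factor. Any larger disagreement between the two indicators comes from the particular network.

## 4. Networks of Polynomial Size

We now keep the size polynomial. Long chains of sum nodes, as in the example above, can be collapsed. The real difficulty is a node with small weights, because adding $\epsilon$ to a small weight multiplies it by a large factor.

A natural remedy is to simulate each choice with fair coins, as in [11]. Contamination can then act on every coin, and its effect accumulates with the depth of the simulation. To avoid this, we average over a pairwise independent family of rearrangements [2] of the outcomes. The two sides of a coin near the top then tend to have almost equal values, so that biasing it achieves little.

Let $\psi(y)=1+y+y\ln\max\{y,1\}$.

**Lemma 1.** *There is an absolute constant $A$ with the following property. For every probability vector $w\in\mathbb R^m$ and integer $R\ge\max\{1,\log m\}$, there is a network of sum nodes, of size $O(Rm^3)$, that computes $\sum_jw_jy_j$ from inputs $y_1,\dots,y_m$. If $\epsilon\le1/(8R)$, any $\epsilon$-contamination of this network computes $\sum_jw'_jy_j$, where $w'\ge w/2$ is a probability vector and, for all $y\ge0$,*

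$$\Big|\sum_j(w'_j-w_j)y_j\Big|\le A\epsilon\Big(\sum_jw_j\psi(y_j)+2^{-R}\max_jy_j\Big).\tag{1}$$

*Proof.* Let $M=2^h$ be the least power of two with $M\ge\max\{m,2\}$, so that $h\le R$.

Suppose first that all $Mw_j$ are integers, and put $\mu=\sum_jw_jy_j$. Take a map $\pi$ from the field $\mathbb F_M$ to $[m]$ that assumes each value $j$ exactly $Mw_j$ times. For all $a\ne0$ and $b$ in $\mathbb F_M$, build a complete binary tree with weights $1/2$, whose leaf $z\in\mathbb F_M$ has a single arc to input $\pi(az+b)$. Each tree computes $\mu$. Join the trees by a sum node with uniform weights.

In one tree, let $Y_u$ be the mean of the inputs below $u$. Let $D_\ell$ be the average of $|Y_u-Y_{u'}|$ over sibling pairs with $2^\ell$ leaves each. Contamination moves each weight by at most $\epsilon/2$, so a node of depth $d$ is reached with probability at most $2^{-d}(1+\epsilon)^h\le2^{1-d}$. Summing the expected changes of $Y$ along a random descent shows that the output of the tree moves by at most $\epsilon\sum_{\ell<h}D_\ell$. Since $D_\ell\le2\mu$, this is at most $\mu$. The total error, including the top node, is thus at most

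$$\epsilon\mu+\epsilon\sum_{\ell<h}\mathbb E_{a,b}D_\ell .$$

Fix $\ell$, and split the inputs into those of value at most $2^{\ell/2}$ and the others. With only the small inputs kept, all leaves have a common second moment $m_2\le2^{\ell/2}\mu$ over the choice of $(a,b)$. All pairs of distinct leaves have a common mixed moment $m_{11}\ge0$, because the affine maps act transitively on such pairs. Hence

$$\mathbb E(Y_u-Y_{u'})^2=2^{1-\ell}(m_2-m_{11})\le2^{1-\ell/2}\mu .$$

Adding the large inputs by the triangle inequality gives

$$\mathbb E D_\ell\le2^{-\ell/4}\sqrt{2\mu}+2\sum_{j:\,y_j>2^{\ell/2}}w_jy_j .$$

An input $y_j>1$ occurs in the last sum for at most $1+2\log y_j$ values of $\ell$. The total error is therefore $O(\epsilon)\sum_jw_j\psi(y_j)$.

Now let $w$ be arbitrary. As $\sum_j\lfloor2Mw_j\rfloor\ge M$, we can write $w$ as the average of two probability vectors, the first of which has entries in $M^{-1}\mathbb Z$. Repeating this on the second gives

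$$w=\sum_{i=1}^{R+1}p_iw^{(i)},\qquad p_i=2^{-\min\{i,R\}},$$

where $Mw^{(i)}$ is integral for $i\le R$. Select $i$ with a chain of $R$ fair binary sum nodes. Implement $w^{(i)}$ as above for $i\le R$, and $w^{(R+1)}$ by a single sum node.

Contamination replaces $p_i$ by $p'_i$, with $|p'_i-p_i|\le2\epsilon ip_i\le p_i$. The errors of the components, weighted by $p'_i\le2p_i$, are within the bound (1). The error of the chain is at most $2\epsilon\sum_{i,j}p_iw^{(i)}_j\,iy_j$. This is also within (1), since

$$iy\le i2^{i/2}+2y\log\max\{y,1\}\qquad\text{and}\qquad\sum_ip_i\,i2^{i/2}=O(1).$$

Finally, every path has at most $4R$ arcs, so $w'\ge(1-\epsilon)^{4R}w\ge w/2$. □

The logarithmic terms in (1) telescope over an induced tree, by (T3). This leads to the following result, which also covers missing features.

**Theorem 2.** *Every SPN $S$ of size $s$ can be transformed into an SPN $S'$ of size polynomial in $s$, with the same distribution, such that*

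$$\rho_{S'}(e)=\Omega\Big(\frac{\Delta_S(e)}{n+\log s}\Big)$$

*for all evidence $e$ with $S(e)\ge4^{-n}$. The implied constant is absolute. The instances that fail this condition have total probability at most $2^{-n}$.*

*Proof.* First eliminate arcs between sum nodes: connect each sum node directly to the non-sum nodes that it reaches through sum nodes, with the total weights of the corresponding paths. The result has $N\le s$ nodes, and we call its weights $\mathbf w$. An induced tree now has $n+1$ leaves, $n$ product nodes and at most $2n+1$ sum nodes. Obtain $S'$ by applying Lemma 1 to every sum node, with $R=3n+\lceil\log N\rceil$.

For $\epsilon\le1/(8R)$, a contamination of $S'$ computes the same distribution as the $N$-node network with some weights $\mathbf w'$ that satisfy Lemma 1 at every sum node. Put $\mathbf w^z=(1-z)\mathbf w+z\mathbf w'$, and note that $\mathbf w^z\ge\mathbf w/2$. Fix a class $c$, and let $V(z)$ be the probability of $(c,e)$ under $\mathbf w^z$.

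Consider $z\in(0,1)$ with $V(z)\ge8^{-n}$. Use the notation of (T2) for $\mathbf w^z$ and $(c,e)$, and let $f_v$ be the conditional probability that $v\in T$. By (T1), $f_v\le L_v/V$, and

$$\frac{d\ln V}{dz}=\sum_vf_v\sum_u(w'_{vu}-w_{vu})\,r_{vu}.$$

Here $v$ ranges over sum nodes with $L_v>0$. The others contribute nothing, since they have $w_{vu}L_u=w'_{vu}L_u=0$ for all $u$. We apply (1) with $y_u=r_{vu}$. As $r\ln r\ge-1$,

$$\sum_uw_{vu}\psi(r_{vu})\le6+2\sum_uw^z_{vu}r_{vu}\ln r_{vu}.$$

Moreover $\sum_vf_v\le2n+1$, and (T2) and (T3) give

$$\sum_vf_v\sum_uw^z_{vu}r_{vu}\ln r_{vu}=\ln(1/V)\le3n .$$

Lastly, $\sum_vf_v2^{-R}\max_ur_{vu}\le N2^{-R}/V\le1$. Altogether,

$$\Big|\frac{d\ln V}{dz}\Big|\le A\epsilon(18n+7)\le25A\epsilon n\qquad\text{whenever }V(z)\ge8^{-n}.$$

Let $\Delta=\Delta_S(e)>0$ and $\epsilon=\min\{1/(8R),\,\Delta/(100An)\}$. Let $a<b$ be the two values $S(\pm1,e)$, so that $b\ge2\cdot8^{-n}$. After contamination, the larger is at least $b\exp(-\Delta/4)$ and the smaller is at most $\max\{a,8^{-n}\}\exp(\Delta/4)$. Their order is preserved, because

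$$\frac b{\max\{a,8^{-n}\}}\ge1+\Delta>\exp(\Delta/2).\qquad\square$$

## 5. Ensembles

Theorem 2 falls short of Theorem 1 by a factor of order $n$. One might hope to recover this factor by sharing nodes, since a perturbation of a subnetwork used by both classes can cancel, as it does in the decision tree. We now show that in general no small network achieves this.

**Theorem 3.** *For every $\xi\in(0,1)$ there are constants $\beta,\eta,\kappa>0$ such that the following holds for all large $n$. There is an SPN $P$ of size $O(n)$, with uniformly distributed features and $\Delta_P(x)\ge1-\xi$ for all $x$, such that every SPN $Q$ of size at most $2^{\beta n}$ and within total variation distance $\eta$ of $P$ has*

$$\rho_Q(x)\le\kappa/n$$

*for all but a fraction $\xi$ of the instances.*

The network $P$ is an ensemble. Let $G_1,\dots,G_K$ be Hamiltonian paths on $[n]$, and define

$$g_k(x)=(-1)^{\sum_{\{i,j\}\in G_k}x_ix_j},\qquad g_J=\prod_{k\in J}g_k\quad(J\subseteq[K]).$$

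Member $k$ samples uniform features in the order of $G_k$, remembering the last bit and the parity so far, and ends at the indicator of $C=g_k(X)$. It has size $O(n)$. It also has robustness $1$ on every instance, because none of its induced trees carries the wrong label. Mixing the members with weights $\alpha_k$ gives

$$P(c,x)=2^{-n}\sum_{k:\,g_k(x)=c}\alpha_k .\tag{2}$$

The idea of the proof is as follows. In a small network, induced trees can be correlated with $g_k$ only if their scopes follow the path $G_k$. They must also generate a constant fraction of the entropy of $X$ at nodes whose scopes consist of long runs of $G_k$. For random paths, these nodes are of little use to trees that follow another path. We contaminate only these nodes, by an amount $t$, in favor of the observed instance. This multiplies the vote of member $k$ by $2^{\Omega(tn)}$ relative to the other votes, so that $t=O(1/n)$ lets any member outvote the rest.

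The next lemma makes this precise. Its proof is in the Appendix. For the constant $\delta$ of the lemma, call $Q$ *$\eta$-diffuse* if every set of at most $2^{(1-\delta)n}$ instances has probability at most $\eta$.

**Lemma 2.** *For every $K\ge2$ there are $\sigma,\delta>0$ and, for all large $n$, paths $G_1,\dots,G_K$ with the following properties. For $J\ne\emptyset$, the uniform mean of $g_J$ is at most $2^{-\delta n}$ in absolute value. Moreover, let $(T,X,C)$ be sampled from an $\eta$-diffuse SPN $Q$ with at most $2^{\delta n}$ nodes, let $0<t\le1/100$, and put $\Lambda=2^{\sigma tn/2}$. Then there are disjoint events $\mathcal R_1,\dots,\mathcal R_K$ and nonnegative random variables $W_1,\dots,W_K$ such that, for every $k$:*

*(a) for each $x$, some $\mathbf w'\in\mathcal C_t$ satisfies $Q_{\mathbf w'}(c,x)=\mathbb E[W_k;\,C=c,X=x]$ for both classes $c$;*

*(b) $|\mathbb E[Cg_J(X);\text{ not }\mathcal R_k]|\le2\eta+2^{-\delta n}$ whenever $k\in J$;*

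*(c) $W_k\ge\Lambda^2$ on $\mathcal R_k$;*

*(d) $\mathbb E[W_k;\bigcup_{j\ne k}\mathcal R_j]\le\Lambda$ and $\mathbb E[W_k^2]\le2^{10tn}$;*

*(e) if also $t\le\delta$ and $\max_xQ(x)\le2^{-(1-\delta)n}$, then $|\mathbb E[W_kCg_J(X)]|\le\Lambda+1$ whenever $J\not\subseteq\{k\}$.*

*Proof of Theorem 3.* Choose $K$ with $2^{1-K}\le\xi/4$, and take the paths of Lemma 2. In (2), let $\alpha_1=1-\xi/2$ and let the other weights equal $\alpha=\xi/(2K-2)$. Then $\Delta_P\ge1-\xi$ everywhere. Put $\beta=\delta/2$. Choose $\kappa$, and then $\eta$, so that

$$\Lambda=2^{\sigma\kappa/2}>\frac{16K^2}{\alpha\xi},\qquad2^{5\kappa}\sqrt{7K\eta}\le1,\qquad\eta\le\frac{\alpha\xi}{64K}.$$

For large $n$ the network $Q$ is $2\eta$-diffuse, and we apply Lemma 2 with $t=\kappa/n$.

Let $\mathcal G_k=\mathcal R_k\cap\{C=g_k(X)\}$. The mean of $Cg_k(X)$ is $\alpha_k+o(1)$ under $P$, and hence at least $\alpha_k-2\eta-o(1)$ under $Q$. By (b),

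$$\Pr(\mathcal G_k)\ge\mathbb E[Cg_k(X);\mathcal R_k]\ge\alpha_k-7\eta .$$

These events are disjoint, so the event $\mathcal N$ that none occurs has probability at most $7K\eta$. If $C\ne g_k(X)$, then either $\mathcal N$ or some $\mathcal R_j$ with $j\ne k$ occurs. By (d) and the Cauchy–Schwarz inequality,

$$\mathbb E[W_k;\,C\ne g_k(X)]\le\Lambda+2^{5\kappa}\sqrt{7K\eta}\le2\Lambda .$$

Consider the following conditions on an instance $x$:

1. $\mathbb E[W_k;\,C\ne g_k(x),X=x]\le(8K\Lambda/\xi)2^{-n}$ for every $k$;
2. $\Pr(\mathcal N,X=x)+\sum_c|Q(c,x)-P(c,x)|\le(\alpha/2)2^{-n}$;
3. the values $g_1(x),\dots,g_K(x)$ are not all equal.

The first fails on at most a fraction $\xi/4$ of the instances, by Markov's inequality. So does the second, because its left side sums to at most $8K\eta$. The third fails on a fraction $2^{1-K}+o(1)$, because every $g_J$ with $J\ne\emptyset$ has mean $o(1)$. Thus all three hold outside a fraction $\xi$.

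Fix such an $x$ and either class $c$. By condition 3, $P(c,x)\ge\alpha2^{-n}$. By condition 2, some $k$ with $g_k(x)=c$ has $\Pr(\mathcal G_k,X=x)\ge\alpha2^{-n}/(2K)$. For the weights given by (a), property (c) and condition 1 yield

$$Q_{\mathbf w'}(c,x)\ge\frac{\alpha\Lambda^2}{2K}\,2^{-n}>\frac{8K\Lambda}\xi\,2^{-n}\ge Q_{\mathbf w'}(-c,x).$$

Either class can therefore be made to win at level $\kappa/n$. □

Together, the three theorems describe the trade-off for this distribution.

**Corollary 1.** *Let $P$ be as in Theorem 3, with $\xi<1/2$. The best robustness that an SPN for $P$ of size at most $s$ can achieve on half of the instances is $\Theta(1/n)$ for every $s$ between a fixed polynomial in $n$ and $2^{\beta n}$. At size $O(2^n)$ it is at least $1/3$.*

## 6. Preserving Only the Labels

In classification one may be willing to give up the distribution and keep only the predictions. This would dispose of the previous example, whose predictions are those of its first member. It does not help with a majority vote.

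Take $K=3$ and equal weights in (2). The resulting network has size $O(n)$ and predicts

$$f=\operatorname{maj}(g_1,g_2,g_3)=\tfrac12(g_1+g_2+g_3-g_1g_2g_3),$$

with probability difference at least $1/3$. We now allow a replacement to have arbitrary posterior probabilities, to lower the probability of any instance at will, and to raise it by an exponential factor.

**Theorem 4.** *There are $\beta,\kappa>0$ such that, for all large $n$ and the paths of Lemma 2, the following holds. Let $Q$ be an SPN of size at most $2^{\beta n}$ with $Q(x)\le2^{-(1-\beta)n}$ for all $x$. If $Q$ predicts $f(x)$ on every instance of positive probability, then one of these instances has $\rho_Q(x)\le\kappa\log n/n$.*

*Proof.* Put $\beta=\delta/2$ and $t=6\log n/(\sigma n)$, so that $\Lambda=n^3$. The network is $2^{-\delta n/2}$-diffuse, and all parts of Lemma 2 apply. Suppose that $\rho_Q(x)>2t$ whenever $Q(x)>0$.

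A $t$-contamination of a member of $\mathcal C_t$ lies in $\mathcal C_{2t}$. So for every $\mathbf w'\in\mathcal C_t$, the network $Q_{\mathbf w'}$ predicts $f(x)$ on these instances with robustness at least $t$. By Theorem 1, its probability difference there is at least $t/2$. Using (a), we obtain for all $x$

$$\mathbb E[WCf(X);X=x]\ge\frac t2\,\mathbb E[W;X=x]\qquad\text{for }W\in\{1,W_1,W_2,W_3\}.\tag{3}$$

Taking $W=1$ gives $\mathbb E[Cf(X)]\ge t/2$. Hence $|\mathbb E[Cg_J(X)]|\ge t/4$ for one of the four terms of $f$. Pick $k\in J$. By (b), $\Pr(\mathcal R_k)\ge t/5$ for large $n$, and by (c), $\mathbb E[W_k]\ge t\Lambda^2/5$.

Now let $h=f-g_k/2$. Since $h(x)f(x)\ge1/2$ for all $x$, inequality (3) gives

$$\mathbb E[W_kCh(X)]\ge\frac t4\,\mathbb E[W_k]\ge\frac{t^2\Lambda^2}{20}.$$

On the other hand, $2h$ is a signed sum of three functions $g_J$ with $J\not\subseteq\{k\}$. By (e), the same expectation is at most $\frac32(\Lambda+1)\le3\Lambda$. Thus $n^3=\Lambda\le60/t^2\le60n^2$, which is false for large $n$. The theorem follows with $\kappa=12/\sigma$. □

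## 7. Conclusion

We have studied how much of the robustness of a sum-product network can be changed by rewriting it. With unbounded size, robustness can be brought arbitrarily close to zero on any instance where both classes are possible, or raised to within a constant factor of the probability difference. With polynomial size, a factor of order $n$ is lost in the worst case, and no more on typical instances.

These results bear on the interpretation of robustness values. A high value can be produced by a transformation that consults no data. A value of order $1/n$ can be forced by the size of the model alone, even when the distribution is known exactly and every prediction has posterior probability above 99%. Neither fact contradicts the experiments in [15], since a learned structure records how the data were used. They do show that the value must be read together with that structure.

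Several questions remain. We do not know whether the logarithm in Theorem 4 is necessary, or whether its bound on $Q(x)$ can be dropped. Our constants are far from optimized, and the hard paths are chosen at random. It would also be useful to know which natural families of classifiers escape the $1/n$ barrier, and what Theorem 2 becomes when the rewritten network must be a tree.

## Appendix A. Proof of Lemma 2

Fix $K$, and set $\sigma=1/(1600K^2)$ and $\gamma=\sigma/60$. Throughout, $n$ is sufficiently large in terms of $K$.

### A.1. The paths

For $I\subseteq[n]$, let $e_k(I)$ be the number of edges of $G_k$ inside $I$, and $\partial_k(I)$ the number with exactly one end in $I$. Counting degrees,

$$2e_k(I)+\partial_k(I)\ge2|I|-2.\tag{A.1}$$

**Lemma 3.** *There are a constant $\theta\in(0,\gamma]$ and paths $G_1,\dots,G_K$ such that at most $2K^2$ edges lie on more than one path and, for all $j\ne k$ and $I\subseteq[n]$,*

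$$\partial_j(I)\le\theta n/\gamma\quad\Longrightarrow\quad e_k(I)\le|I|^2/n+\gamma^2n.\tag{A.2}$$

*Proof.* Order the vertices of each path independently and uniformly. Two paths share fewer than two edges in expectation, so the first property holds with probability at least $1/2$.

For fixed $I$, the mean of $e_k(I)$ is at most $|I|^2/n$, and a transposition of the order changes $e_k(I)$ by at most $2$. By Azuma's inequality for random permutations [16], a function with this property exceeds its mean by $a$ with probability at most $\exp(-a^2/(8n))$. For $a=\gamma^2n$ this is $\exp(-\gamma^4n/8)$.

Given $G_j$, a set is determined up to complement by the edges of $G_j$ that it cuts. So at most $2\sum_{i\le\theta n/\gamma}\binom ni$ sets satisfy the premise of (A.2). For small enough $\theta$, a union bound shows that (A.2) fails with probability $o(1)$. □

Fix these paths and set $\delta=\theta/(100K^2)$. The next estimate is the usual discrepancy bound for bilinear forms; see [3, 8].

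**Lemma 4.** *Let $I',I''\subseteq[n]$ be disjoint sets joined by at least $m$ edges of $G_k$, let $k\in J$, and fix the features outside $I'\cup I''$. For every real function $\Phi(x)=\phi'(x_{I'})\phi''(x_{I''})$,*

$$\Big|\sum_x\Phi(x)g_J(x)\Big|\le2^{1-m/(8K^2)}\Big(2^{|I'|+|I''|}\sum_x\Phi(x)^2\Big)^{1/2}.$$

*In particular, suppose that $\phi'$ and $\phi''$ have $\ell_1$-norm at most $1$, and that $|\phi'|\le H2^{-|I'|}$ and $|\phi''|\le H2^{-|I''|}$. Then the bound is at most $2H2^{-m/(8K^2)}$.*

*Proof.* Up to signs depending on one side only, $g_J(x)=(-1)^{x_{I'}^\top Bx_{I''}}$ for a matrix $B$ over $\mathbb F_2$. This matrix has at least $m-2K^2$ ones, and at most $2K$ in each row and column. If its rank is $d$, then $d$ of its rows meet all nonzero columns, so it has at most $4K^2d$ ones. Thus $d\ge m/(4K^2)-1/2$.

The sign matrix is a Hadamard matrix of order $2^d$ with its rows repeated equally often, and likewise its columns. Its spectral norm is therefore $2^{(|I'|+|I''|-d)/2}$, which gives the first claim. The second follows from $\|\phi\|_2^2\le\|\phi\|_1\|\phi\|_\infty$. □

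Take $I'$ and $I''$ to alternate along $G_k$, and $\Phi=2^{-n}$. This proves the assertion of Lemma 2 about uniform means.

### A.2. Types of induced trees

Let $I_v\subseteq[n]$ index the features in the scope of a node $v$ of $Q$. We use the following terms.

- A node $v$ is *$k$-narrow* if $\partial_k(I_v)\le\theta n$. An induced tree has *type $k$* if all its nodes are $k$-narrow.
- A node $v$ is *$k$-dense* if $1\le|I_v|\le n/2$ and $e_k(I_v)\ge\frac34|I_v|$. Leaves are never $k$-dense.
- The *$k$-crown* of $T$ consists of the nodes with no $k$-dense proper ancestor in $T$. We let $m_k(T)$ be the number of features covered by the $k$-dense nodes of $T$. It is determined by the $k$-crown.
- The *pivot* of $T$ is the first node with at most $n/2$ features on the path from the root that, at each product node, takes the child with more features (with a fixed rule for ties). It has more than $n/4$ features.

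**Lemma 5.** *(i) If $T$ has type $k$, then it has no other type, and its pivot $v$ satisfies $e_k(I_v)\ge\frac34|I_v|+n/20$.*

*(ii) If $j\ne k$ and all nodes of the $k$-crown are $j$-narrow, then $m_k(T)\le6\gamma n$.*

*Proof.* (i) By (A.1), $e_k(I_v)\ge|I_v|-\theta n/2-1$. This gives the inequality, because $|I_v|>n/4$. For $j\ne k$, (A.1) and (A.2) give

$$\partial_j(I_v)\ge2|I_v|(1-|I_v|/n)-2\gamma^2n-2\ge3n/8-2\gamma^2n-2>\theta n .$$

(ii) A topmost $k$-dense node $v$ belongs to the crown. By (A.2), $\frac34|I_v|\le\frac12|I_v|+\gamma^2n$, so $|I_v|\le\gamma n$. Consequently, every node of $T$ with more than $\gamma n$ features is in the crown and is $j$-narrow.

Partition $[n]$ as follows. Repeatedly pick a lowest node of $T$ with more than $\gamma n$ features not yet removed, and remove those features as one part. The features left at the end form a last part. We pick at most $1/\gamma$ nodes and obtain at most $2/\gamma$ parts, each of size at most $2\gamma n$.

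An edge that leaves a part is cut by the scope of a picked node. Each part $I$ therefore has $\partial_j(I)\le\theta n/\gamma$, and by (A.2) the number of edges of $G_k$ inside parts is at most

$$\sum_I\big(|I|^2/n+\gamma^2n\big)\le4\gamma n .$$

Scopes in $T$ are nested or disjoint, so a scope with at most $\gamma n$ features lies within one part. The topmost $k$-dense nodes have disjoint scopes of this kind, which together contain at least $\frac34m_k(T)$ edges of $G_k$. Hence $m_k(T)\le6\gamma n$. □

### A.3. The perturbation

Fix $k$ and an instance $x$. From now on, $L_v=Q^v(x)$ and $r_{vu}=L_u/L_v$ refer to the assignment $X=x$, with the class summed out. At each $k$-dense sum node with $L_v>0$, set

$$w'_{vu}=w_{vu}\,\omega_{vu},\qquad\omega_{vu}=\max\{r_{vu}^t,\,a_v\},$$

where $a_v$ is the least number in $[1-t,1]$ for which the new weights sum to one. Such a number exists by continuity. Indeed, the sum is at least one at $a_v=1$, and it is at most one at $a_v=1-t$ because $\max\{r^t,1-t\}\le1-t+tr$. At all other sum nodes, set $\omega_{vu}=1$.

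Then $\mathbf w'\in\mathcal C_t$, and the factors at $v$ depend only on $x_{I_v}$. Let $W_k$ be the product of the factors $\omega$ over the sum arcs of $T$, computed for $x=X$. Expanding $Q_{\mathbf w'}(c,x)$ as a sum over induced trees proves **property (a)**.

Tampering at rate $t$ is known to raise the probability of an event in a sequential process from $p$ to $p^{1-t}$ [13]. Our factors have a similar effect, but we also need to bound that effect from above.

**Lemma 6.** $\mathbb E[W_k^2\mid\text{the $k$-crown}]\le2^{10t\,m_k(T)}$.

*Proof.* Put $b=10t$. We first show that every arc leaving a sum node with $L_v>0$ satisfies

$$r^{1-b}\omega^2\le b+(1-b)r+2(\omega-1).\tag{A.3}$$

For $\omega=1$ this follows from concavity. Two cases remain.

If $r\ge1$ and $\omega=r^t$, the two sides agree at $r=1$. The derivative of the right side minus the left side is

$$(1-10t)+2tr^{t-1}-(1-8t)r^{-8t}.$$

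By the weighted arithmetic–geometric mean inequality, the first two terms sum to at least $(1-8t)r^{-2t(1-t)/(1-8t)}\ge(1-8t)r^{-8t}$. So the derivative is nonnegative.

If $r<1$, write $\omega=1-z$. Then $0\le z\le\min\{t,1-r^t\}\le2t(1-r)$, and

$$r^{1-b}(1-z)^2+2z\le r^{1-b}+2z(1-r)+z^2\le r^{1-b}+(4t+4t^2)(1-r)^2 .$$

Taylor's theorem gives $b+(1-b)r-r^{1-b}\ge\frac12b(1-b)(1-r)^2$. Since $\frac12b(1-b)\ge4t+4t^2$ for $t\le1/100$, (A.3) follows.

Averaging (A.3) with the weights $w_{vu}$ yields $\sum_uw_{vu}r_{vu}^{1-b}\omega_{vu}^2\le1$. Let $W^v$ be the product of the factors over a random induced tree of $Q^v$. We claim that

$$\mathbb E[(W^v)^2\mid X_{I_v}=x_{I_v}]\le L_v^{-b}.$$

This is trivial at leaves and is preserved at product nodes by independence. At a sum node, (T2) and induction bound the left side by

$$\sum_{u:\,L_u>0}w_{vu}r_{vu}\omega_{vu}^2L_u^{-b}=L_v^{-b}\sum_uw_{vu}r_{vu}^{1-b}\omega_{vu}^2\le L_v^{-b}.$$

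It follows that $\mathbb E[(W^v)^2]\le\sum_{x_{I_v}}L_v^{1-b}\le2^{b|I_v|}$. Given the crown, $W_k$ is a product of independent variables $W^v$, one for each topmost $k$-dense node. □

Lemma 6 and the Cauchy–Schwarz inequality give

$$\mathbb E[W_k^2]\le2^{10tn},\qquad\mathbb E[W_k;\,m_k(T)\le6\gamma n]\le2^{30\gamma tn}=\Lambda.\tag{A.4}$$

We will define $\mathcal R_j$ as a set of trees of type $j$. The disjointness of these events and **property (d)** then follow from Lemma 5 and (A.4).

### A.4. The events $\mathcal R_k$

Let $k\in J$ and $H=2^{3\delta n}$. We discard three groups of trees, each of which contributes little to $\mathbb E[Cg_J(X)]$. The trees that remain will form $\mathcal R_k$.

*Trees not of type $k$.* List the nodes of $Q$ that are not $k$-narrow as $v_1,v_2,\dots$. Let $\mathcal B_i$ be the event that $T$ contains $v_i$ but no earlier node of the list, and put $I=I_{v_i}$. Given $v_i\in T$, this event is the intersection of a condition on the subtree at $v_i$ and a condition on the rest. By (T1), these two parts are independent given $\mathcal B_i$, and one of them determines $C$. Hence

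$$\mathbb E[C;X=x\mid\mathcal B_i]=\phi'(x_I)\,\phi''(x_{[n]\setminus I}),$$

where $|\phi'|$ and $|\phi''|$ are bounded by the conditional distributions of the two groups of features.

Call $x$ *heavy* for $i$ if one of these two distributions exceeds $H$ times the uniform one at $x$. At most a fraction $2/H$ of the instances are heavy for $i$. So at most a fraction $2^{-\delta n}$ are heavy for some $i$, and these have probability at most $\eta$. Removing the instances heavy for $i$ preserves the product form, and Lemma 4 applies to what is left. Summing over $i$,

$$|\mathbb E[Cg_J(X);\,T\text{ not of type }k]|\le\eta+2H2^{-\theta n/(8K^2)}\le\eta+2^{1-9\delta n}.\tag{A.5}$$

*Flat trees of type $k$.* Reveal all of $T$ outside the subtree of its pivot $v$. Then reveal that subtree from the top, stopping on each branch at the first node that is not $k$-dense. Let $\tau$ be the revealed part and $F$ the set of stopping nodes. Given $\tau$, the features outside $I_v$ are fixed, and the sets $I_u$ with $u\in F$ partition $I_v$. The subtrees at $F$ are independent, with feature distributions $L_u$.

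Suppose that $\tau$ can be completed to a tree of type $k$. Each $u\in F$ has $e_k(I_u)\le\frac34|I_u|$. By Lemma 5(i), at least $n/20$ edges of $G_k$ join different sets $I_u$. A random bipartition of $F$ separates half of them on average. So we can fix, depending only on $\tau$, a bipartition whose feature sets $I',I''$ are joined by at least $n/40$ edges of $G_k$.

Let $p'$ and $p''$ be the densities of $X_{I'}$ and $X_{I''}$ given $\tau$, relative to the uniform distributions. Thus

$$p'p''=2^{|I_v|}\prod_{u\in F}L_u .$$

Call $T$ *flat* if both $p'(X)$ and $p''(X)$ are at most $2^{4\sigma n}$. Given $\tau$, being flat and of type $k$ is the intersection of one condition on each side. Apply Lemma 4 with $m=n/40$, for which $m/(8K^2)=5\sigma n$, and average over $\tau$. This gives

$$|\mathbb E[Cg_J(X);\,T\text{ flat and of type }k]|\le2^{1-\sigma n}.\tag{A.6}$$

*Atypical trees of type $k$.* Let $Z$ be the product of the ratios $r$ over those arcs of $T$ that leave $k$-dense sum nodes and do not lie between $v$ and $F$. Define $\mathcal R_k$ as the event that $T$ has type $k$, is not flat, and satisfies

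$$\text{(R1) }\ \min\{p'(X),p''(X)\}\ge2^{-\sigma n},\qquad\text{(R2) }\ 2^{|I_v|}L_v\le2^{\sigma n},\qquad\text{(R3) }\ Z\ge2^{-\sigma n}.$$

This definition does not depend on $J$. We bound the probability that a tree of type $k$ violates each condition.

A density is below $2^{-\sigma n}$ at its own sample with probability at most $2^{-\sigma n}$. So (R1) fails with probability at most $2^{1-\sigma n}$.

For a fixed node, the inequality in (R2) fails on at most a fraction $2^{-\sigma n}$ of the instances. The union over all nodes is a fraction at most $2^{(\delta-\sigma)n}\le2^{-\delta n}$. So (R2) fails with probability at most $\eta$.

For (R3), condition on $X$ and generate $T$ from the top, as in (T2). Whether the arc chosen at a sum node contributes to $Z$ is determined by the path from the root to that node. The reciprocal of its ratio has conditional mean $\sum_{r>0}wr\cdot r^{-1}\le1$. Hence $\mathbb E[1/Z\mid X]\le1$, and (R3) fails with probability at most $2^{-\sigma n}$.

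Adding these three probabilities to (A.5) and (A.6) gives at most $2\eta+2^{1-9\delta n}+5\cdot2^{-\sigma n}\le2\eta+2^{-\delta n}$. This proves **property (b)**.

On $\mathcal R_k$ we have $p'(X)p''(X)\ge2^{3\sigma n}$, by (R1) and because $T$ is not flat. By (T3) and (R2), the ratios between $v$ and $F$ have product at least $2^{2\sigma n}$. By (R3), the ratios on all arcs leaving $k$-dense sum nodes have product at least $2^{\sigma n}$. Since $\omega\ge r^t$ on these arcs, $W_k\ge2^{\sigma tn}=\Lambda^2$. This proves **property (c)**.

### A.5. Correlations after the perturbation

For **property (e)**, pick $j\in J\setminus\{k\}$ and list the nodes that are not $j$-narrow as $v_1,v_2,\dots$. Now let $\mathcal B_i$ be the event that the $k$-crown contains $v_i$ but no earlier node of the list. If no $\mathcal B_i$ occurs, then $m_k(T)\le6\gamma n$ by Lemma 5(ii). By (A.4), such trees contribute at most $\Lambda$ to $|\mathbb E[W_kCg_J(X)]|$.

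On $\mathcal B_i$, no proper ancestor of $v_i$ in $T$ is perturbed. The factors at any node depend only on the features generated below it. Therefore $W_k$ is a function of the subtree at $v_i$ times a function of the rest of $T$. The same holds for $C$ and for the indicator of $\mathcal B_i$. By (T1), the function

$$\Phi_i(x)=\mathbb E[W_kC;\,\mathcal B_i,X=x]$$

factors across $I_{v_i}$ and its complement. By the Cauchy–Schwarz inequality and (A.4),

$$2^n\sum_x\Phi_i(x)^2\le2^n\max_xQ(x)\;\mathbb E[W_k^2]\le2^{\delta n+10tn}\le2^{11\delta n}.$$

More than $\theta n$ edges of $G_j$ leave $I_{v_i}$, and $\theta/(8K^2)=12.5\,\delta$. Lemma 4 thus bounds the contribution of each $\mathcal B_i$ by $2^{1-7\delta n}$. There are at most $2^{\delta n}$ of these events, so together they contribute at most $1$. This completes the proof of Lemma 2. □
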